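# A Short Proof of Convergence for Overparameterized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Terjék and González-Sánchez showed that gradient descent on a wide multilayer perceptron converges linearly to a global optimum near its initialization, provided that the initial neural tangent kernel is bounded below. We give a short, self-contained proof of their theorem. It consists of $(i)$ a change of variables that removes the width from the network, $(ii)$ one application of Markov's inequality, which replaces all concentration estimates for the data, and $(iii)$ one set that gradient descent cannot leave. The third step also proves their theorem on composite optimization, on a smaller ball. Beyond elementary calculus and probability, we use only the standard tail bound for the norm of a Gaussian matrix. The argument makes the required width explicit and closes a gap in the original treatment of the output bias.

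## 1 Introduction

Wide neural networks can be trained to global optimality although their losses are nonconvex. One explanation runs through the neural tangent kernel (NTK) of Jacot et al. (2018). While the kernel is bounded below, the training loss satisfies the Polyak-Łojasiewicz (PL) inequality and decays geometrically (Polyak, 1963; Oymak & Soltanolkotabi, 2019; Liu et al., 2022). In the lazy regime (Chizat et al., 2019) the kernel barely moves, so the lower bound is needed only at initialization. Terjék & González-Sánchez (2022), cited below as TG, turned this explanation into a theorem for deep multilayer perceptrons (MLPs) with biases, unbounded random data and general PL losses. This is their Theorem 4.9, which rests on an abstract convergence result, their Theorem 3.5.

In this work we reprove both theorems with much less machinery. Two observations account for most of the saving. The first is that the MLP of TG is exactly a dilation $\theta\mapsto\sqrt m\,h(\theta/\sqrt m)$ of a network $h$ whose recursion does not mention the width $m$. A dilation preserves the size of the Jacobian and divides its Lipschitz constant by $\sqrt m$, so no power of $m$ has to be followed through the layers. The second is that this Lipschitz constant grows only quadratically with the input, at every depth. A crude bound on $\sum_i\|x_i\|^2$ is then all that we need to know about the data.

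Subsection 1.1 lists the contributions and Section 2 fixes notation. Section 3 treats composite optimization. Section 4 describes the learning problem and the network, and proves the main theorem. Earlier work is discussed in Section 5 and limitations in Section 6. The three supporting statements are proved in the appendices.

### 1.1 Contributions

- A proof of TG's Theorem 3.5 by one invariance argument, in place of eight propositions and a four-part induction.
- A proof of the required network estimates by one width-free induction, in place of five inductions over the layers.
- A proof of TG's Theorem 4.9 with no Bernstein inequality, no sub-Weibull variables and no moments of depth-dependent order. The width bound is explicit and the failure probability is smaller.

## 2 Preliminaries

Let $G,H$ be real Hilbert spaces, and write $\overline B(x,r)$ for a closed ball. Matrices and operators carry the operator norm, and $A^*$ is the adjoint of $A$. For a vector- or matrix-valued map $P$, let $\|P\|_\infty$ be the supremum of its norm and $\|P\|_L$ its Lipschitz constant. Pointwise products satisfy
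$$\|PQ\|_L\le\|P\|_L\|Q\|_\infty+\|P\|_\infty\|Q\|_L.\tag{1}$$

We keep the terminology of TG. On a given set, a Fréchet differentiable map $F:G\to H$ is

- $K$-BJ (bounded Jacobian) if $\|\partial F\|_\infty\le K$,
- $L$-LJ (Lipschitz Jacobian) if $\|\partial F\|_L\le L$, written $L$-LG (Lipschitz gradient) when $H=\mathbb R$,
- $\lambda$-UC (uniformly conditioned) if $\|\partial F(x)^*y\|^2\ge\lambda\|y\|^2$ for all $x$ in the set and all $y\in H$.

A differentiable $f:H\to\mathbb R$ with finite infimum $f_*$ is $\lambda$-PL if $\|\nabla f\|^2\ge2\lambda(f-f_*)$.

On a convex set, integration along segments shows that a $K$-BJ map is $K$-Lipschitz and that an $L$-LJ map satisfies
$$\|F(y)-F(x)-\partial F(x)(y-x)\|\le\tfrac L2\|y-x\|^2.\tag{2}$$
If $f$ is $L$-LG on all of $H$, then (2) with $y=x-\nabla f(x)/L$, together with $f(y)\ge f_*$, gives
$$\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{3}$$

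We quote one result (Davidson & Szarek, 2001, Theorem II.13). An $n\times p$ matrix $A$ with independent standard normal entries satisfies
$$\mathbb P\big(\|A\|>\sqrt n+\sqrt p+t\big)\le e^{-t^2/2}\qquad\text{for all }t>0.\tag{4}$$

## 3 Nonconvex Composite Optimization

We begin with a deterministic statement about gradient descent (GD). It is proved in Appendix A.

**Theorem 3.1.** *Let $f:H\to\mathbb R$ be $L_f$-LG and $\lambda_f$-PL on $H$, with $0<\lambda_f\le L_f$. Let $F:G\to H$ be differentiable and put $E=f\circ F-f_*$. Fix $x_0\in G$ and constants $K_F,L_F\ge0$ and $0<\lambda_F\le K_F^2$. Take*

- *$\lambda=\lambda_F\lambda_f$ and any $L\ge K_F^2L_f+L_F\sqrt{2L_fE(x_0)}$,*
- *any $\alpha\in(0,2/L)$, and $q=1-\lambda\alpha(2-L\alpha)\in[0,1)$,*
- *$c=\dfrac{\alpha\sqrt{2\lambda}}{1-\sqrt q}$ and $r=c\sqrt{E(x_0)}$.*

*Suppose that $F$ is $K_F$-BJ, $L_F$-LJ and $\lambda_F$-UC on $\overline B(x_0,r)$. Then the iterates $x_{i+1}=x_i-\alpha\nabla E(x_i)$ satisfy*
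$$E(x_i)\le q^iE(x_0),\qquad\sum_{i\ge0}\|x_{i+1}-x_i\|\le r,$$
*and they converge to a zero $x_*\in\overline B(x_0,r)$ of $E$. If $\hat x_*$ is a zero of $E$ nearest to $x_0$, then*
$$\|x_*-x_0\|\le r\le cK_F\sqrt{L_f/2}\;\|\hat x_*-x_0\|.$$

This contains TG's Theorem 3.5 with its exact constants. The smallest admissible $L$ is their $L$, and then $q$ is their rate. Since $\lambda\le K_F^2L_f$, we have
$$r\le\frac{\alpha K_F\sqrt{2L_fE(x_0)}}{1-\sqrt q},\qquad cK_F\sqrt{L_f/2}\le\frac{\alpha K_F^2L_f}{1-\sqrt q}.$$
The right-hand sides are their radius and their factor for the nearest optimum.

## 4 Overparameterized Learning

### 4.1 Prototype Problem

Let $\nu$ be a probability measure on $\mathbb R^k$ with finite first moment and the *Lipschitz concentration property*. This means that for some $c_\nu>0$,
$$\nu\Big(g-\int g\,d\nu\ge t\Big)\le e^{-c_\nu t^2}$$
for all $t>0$ and all $1$-Lipschitz $g:\mathbb R^k\to\mathbb R$. The dataset is $\mu=\frac1d\sum_{i=1}^d\delta_{x_i}$, where $x_1,\dots,x_d$ are independent samples from $\nu$.

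The loss is given by an integrand $\iota:\mathbb R^k\times\mathbb R^l\to\mathbb R$. Each $\iota(x,\cdot)$ is $L_{\mathcal L}$-LG and $\lambda_{\mathcal L}$-PL, with an infimum $\iota_*$ that does not depend on $x$. Each $\nabla_z\iota(\cdot,z)$ is $L'_{\mathcal L}$-Lipschitz. Enlarging $L_{\mathcal L}$ if necessary, we assume $0<\lambda_{\mathcal L}\le L_{\mathcal L}$. The PL inequality and the two Lipschitz bounds give
$$\iota(x,z)-\iota_*\le\frac{\big(\|\nabla_z\iota(0,0)\|+L'_{\mathcal L}\|x\|+L_{\mathcal L}\|z\|\big)^2}{2\lambda_{\mathcal L}}.\tag{5}$$

On $L^2(\mu,\mathbb R^l)$ define $\mathcal L_\mu(y)=\int\iota(x,y(x))\,d\mu(x)$. This is a finite weighted average with one free variable for each atom of $\mu$. Hence its infimum is $\iota_*$ and its gradient at $y$ is the function $x\mapsto\nabla_z\iota(x,y(x))$. Averaging the squared LG inequality and the PL inequality shows that $\mathcal L_\mu$ is $L_{\mathcal L}$-LG and $\lambda_{\mathcal L}$-PL.

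For a network $N(x,\theta)$, put $N_\mu(\theta)=N(\cdot,\theta)\in L^2(\mu,\mathbb R^l)$. The problem is to minimize the excess loss
$$E(\theta)=\mathcal L_\mu(N_\mu(\theta))-\iota_*.$$

### 4.2 Multilayer Perceptron

Fix a depth $J\ge2$ and positive integers $\gamma_1,\dots,\gamma_{J-1}$. The layer sizes are $m_0=k$, $m_J=l$ and $m_j=\gamma_jm$ for $0<j<J$. A parameter is a tuple $\theta=(A_j,b_j)_{j=1}^J$ with $A_j\in\mathbb R^{m_j\times m_{j-1}}$ and $b_j\in\mathbb R^{m_j}$. Its norm is the Euclidean norm of all its entries.

The activation $\phi:\mathbb R\to\mathbb R$ acts coordinatewise. It satisfies $|\phi(t)|\le|t|$ and has a bounded, Lipschitz derivative. The network is $N=N_J$, where
$$N_1=A_1x+b_1,\qquad N_j=A_j\,\phi\big(N_{j-1}/\sqrt m\big)+b_j.$$
The entries of $\theta_0=(A_{0,j},b_{0,j})_j$ are independent of each other and of the data. Those of $A_{0,J}$ have law $\mathcal N(0,1/m)$, and all others have law $\mathcal N(0,1)$.

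Fix an arbitrary $\kappa>0$ and let $T=(\iota,\nu,\phi,k,l,\gamma_1,\dots,\gamma_{J-1},\kappa)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $T$. In particular, $C$ does not depend on $m$ or $d$.

The first lemma below contains all the probability in the proof, and the second contains all the analysis of the network. Both are proved in Appendix B.

**Lemma 4.1.** *With probability at least $1-2Je^{-\kappa m}-e^{-\kappa d}$,*
$$\|A_{0,j}\|,\ \|b_{0,j}\|\lesssim\sqrt m\quad(1\le j\le J),\qquad\|A_{0,J}\|\lesssim1,\tag{6}$$
$$\|b_{0,J}\|^2+\sum_{i=1}^d\|x_i\|^2\lesssim d.\tag{7}$$

**Lemma 4.2.** *Suppose that (6) holds. Let $x\in\mathbb R^k$ and $s=\sqrt{1+\|x\|^2}$. Then $\|N(x,\theta_0)-b_{0,J}\|\lesssim s$, and on $\overline B(\theta_0,\sqrt m)$,*
$$\|\partial_\theta N(x,\cdot)\|_\infty\lesssim s,\qquad\|\partial_\theta N(x,\cdot)\|_L\lesssim\frac{s^2}{\sqrt m}.$$

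### 4.3 Convergence of Overparameterized Learning

The hypothesis on the NTK is TG's Assumption 4.7, with its implicit constants named.

**Assumption 4.3.** There are $\lambda_0\in(0,1]$, $\epsilon_\lambda\ge0$ and $m_\lambda$ such that for every $m\ge m_\lambda$, with probability at least $1-\epsilon_\lambda$,
$$\lambda_{\min}\big(\partial N_\mu(\theta_0)\,\partial N_\mu(\theta_0)^*\big)\ge\lambda_0.\tag{8}$$
As in TG, these constants may depend on $\nu$, $d$ and the architecture, but not on $m$.

**Theorem 4.4 (Convergence of GD).** *There are constants $C,L>0$, depending only on $T$, with the following property. Suppose that Assumption 4.3 holds and that*
$$m\ge M=\max\big(m_\lambda,\;Cd^2/\lambda_0^2\big).$$
*Then with probability at least*
$$1-\epsilon_\lambda-2Je^{-\kappa m}-e^{-\kappa d},\tag{9}$$
*for every $\alpha\in(0,2/L)$, the iterates $\theta_{i+1}=\theta_i-\alpha\nabla E(\theta_i)$ satisfy:*

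1. *$E(\theta_i)\le q^iE(\theta_0)$ for all $i\ge0$, where $q=1-\alpha\lambda_0\lambda_{\mathcal L}/4\in(0,1)$.*
2. *$\theta_i$ converges to some $\theta_*$ with $\mathcal L_\mu(N_\mu(\theta_*))=\inf\mathcal L_\mu$.*
3. *$\|\theta_*-\theta_0\|\le R=C\sqrt{d/\lambda_0}$.*
4. *$\|\theta_*-\theta_0\|\le C\lambda_0^{-1/2}\|\hat\theta_*-\theta_0\|$, where $\hat\theta_*$ is a global optimum nearest to $\theta_0$.*

*Proof.* The bounds (6), (7) and (8) hold together with probability at least (9). We work on this event. Put $s_i^2=1+\|x_i\|^2$. By (7),
$$\frac1d\sum_is_i^2\lesssim1,\qquad\frac1d\sum_is_i^4\le\frac1d\Big(\sum_is_i^2\Big)^2\lesssim d.$$
The Jacobian $\partial N_\mu(\theta)$ sends $\eta$ to the function $\partial_\theta N(\cdot,\theta)\eta$. Square the bounds of Lemma 4.2 and average them over the data, using (5) for the initial loss. We find that $N_\mu$ is $K_N$-BJ and $L_N$-LJ on $\overline B(\theta_0,\sqrt m)$, where $K_N\ge1$ depends only on $T$, and that
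$$L_N\lesssim\sqrt{d/m},\qquad E(\theta_0)\lesssim1+\|b_{0,J}\|^2\lesssim d.$$

Set $L_0=K_N^2L_{\mathcal L}+1$ and $L=2L_0$, so that $\alpha<1/L_0$. We will apply Theorem 3.1 to $f=\mathcal L_\mu$ and $F=N_\mu$, with $\lambda_F=\lambda_0/4$ and with $L_0$ as its constant $L$. Thus $\lambda=\lambda_0\lambda_{\mathcal L}/4\le L_0$, and the rate in that theorem is
$$q_0=1-\lambda\alpha(2-L_0\alpha)\le1-\lambda\alpha=q.$$
Hence $1-\sqrt{q_0}\ge\lambda\alpha/2$, which gives
$$c\le\sqrt{8/\lambda}\lesssim\lambda_0^{-1/2},\qquad r\lesssim\sqrt{d/\lambda_0}.\tag{10}$$

Each of the three numbers
$$\frac r{\sqrt m},\qquad L_N\sqrt{2L_{\mathcal L}E(\theta_0)},\qquad\frac{2L_Nr}{\sqrt{\lambda_0}}$$
is therefore $\lesssim d/(\lambda_0\sqrt m)$, and so is at most $1$ if $C$ is large enough. The first of these bounds makes the BJ and LJ estimates valid on $\overline B(\theta_0,r)$. The second makes $L_0$ admissible. The third gives the UC condition, since for $\theta\in\overline B(\theta_0,r)$ and every $y$, (8) implies
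$$\|\partial N_\mu(\theta)^*y\|\ge\big(\sqrt{\lambda_0}-L_Nr\big)\|y\|\ge\tfrac12\sqrt{\lambda_0}\,\|y\|.$$
Theorem 3.1 and (10) now give all four claims. ∎

The learning rates in Theorem 4.4 do not depend on $m$, $d$ or $\lambda_0$. Along the whole trajectory the Jacobian moves by at most $L_Nr\lesssim d/\sqrt{\lambda_0m}$. These are the properties that TG call learning rate transfer and lazy training. The next two remarks compare the statements and are not part of the proof.

**Remark 4.5 (Recovering TG's Theorem 4.9).** The success probability stated by TG is
$$1-\epsilon_\lambda-4Je^{-\kappa_1m}-2e^{-\kappa_2d}$$
minus two further positive terms. Here $\kappa_1$ depends on the architecture, and $\kappa_2$ on $\nu$ and their tolerance $\epsilon_K$. The choice $\kappa=\max(\kappa_1,\kappa_2)$ makes (9) larger than this. Their other two tolerances and their auxiliary function $f(m)$ are not needed.

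TG's proof treats the constants of Assumption 4.3 as fixed and absorbs them into $M$, $q$ and $R$. When the samples are distinct, as their identification $L^2(\mu,\mathbb R^l)\cong\mathbb R^{dl}$ presupposes, our bounds need no further dependence on $d$. Indeed, testing (8) on a function supported at a sample $x_i$ of least norm gives
$$\lambda_0\le\tfrac1d\|\partial_\theta N(x_i,\theta_0)\|^2\lesssim\tfrac1d.$$
So, for a larger $C$, one may take $M=\max(m_\lambda,C\lambda_0^{-4})$ and $R=C/\lambda_0$.

**Remark 4.6 (The output bias).** TG's Lemma C.6 asserts that $\|b_{0,J}\|=O(1)$ outside an event of probability exponentially small in $m$. This cannot hold, because $b_{0,J}$ is a standard normal vector whose law does not depend on $m$. Placing the bias with the data in (7) closes this gap.

If repeated samples are allowed, the bias prevents $R$ from depending on $T$ and $\lambda_0$ alone. Take $k=l=1$, $\nu=\delta_0$, $\phi=0$ and $\iota(x,z)=z^2/2$. Then $N=b_J$, and (8) holds surely with $\lambda_0=1$. Every optimum lies at distance at least $|b_{0,J}|$ from $\theta_0$. Thus no fixed radius works with probability tending to one as $m,d\to\infty$.

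## 5 Related Work

The model, the kernel assumption and the two theorems reproved here are due to Terjék & González-Sánchez (2022). We know of no other proof of their Theorem 4.9. We keep their overall plan of verifying the hypotheses of a composite optimization theorem. The table compares what the two proofs use.

| Step | TG | This paper |
|---|---|---|
| Optimization | Propositions A.1–A.8 and a four-part induction | One invariant set |
| Network | A block formula for the Jacobian and five inductions tracking $m$ | A dilation and one induction without $m$ |
| Data | Three concentration events and a sub-Weibull Bernstein inequality | One event and Markov's inequality |
| Initial loss | A separate lemma and one of those three events | The pointwise bound (5) |

Linear convergence under the PL condition goes back to Polyak (1963). Bounding the length of a trajectory by the decrease of a power of the loss is the trapping argument of Łojasiewicz (1963). The potential in Appendix A, distance from initialization plus a multiple of the square root of the loss, is taken from Oymak & Soltanolkotabi (2019). We choose its coefficient so that it covers TG's whole range of learning rates and implies their constants. Related local criteria and path length bounds appear in Gupta et al. (2021), Liu et al. (2022) and Chatterjee (2022). Song et al. (2021) treat twice differentiable composite PL problems and shallow networks, and use the same singular value perturbation as the last step of our main proof.

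That laziness is an effect of scale is the insight of Chizat et al. (2019). The dilation in Appendix B identifies TG's network, after a change of variables, with one of their rescaled models, with scale factor $\sqrt m$. Their global convergence theorem concerns gradient flow and strongly convex losses, so it does not yield Theorem 4.4.

Propagating smoothness bounds forward through a network is also a known technique; see Roulet & Harchaoui (2020) and Mu & Klabjan (2026). Stability of the Jacobian at large width was proved for other parameterizations by Lee et al. (2019) and Liu et al. (2020). None of these results is used in our proof.

## 6 Limitations and Future Directions

Like TG, we assume the kernel bound (8) and do not prove it. We also need $\phi'$ to be Lipschitz, which excludes the ReLU. Our constants may grow exponentially with the depth, and we have not optimized the width threshold. The dilation relies on the factor $1/\sqrt m$ standing inside the activation, so other parameterizations need another argument for Lemma 4.2. Finally, TG's generalization bound (their Theorem 4.11) is a separate statement, and we make no claim about it.

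## Appendix A. Nonconvex Composite Optimization

*Proof of Theorem 3.1.* The set
$$S=\big\{x\in G:\|x-x_0\|+c\sqrt{E(x)}\le r\big\}$$
contains $x_0$ and lies in $\overline B(x_0,r)$, and $E\le E(x_0)$ on it. Fix $x\in S$ and put
$$g=\nabla f(F(x)),\qquad v=\nabla E(x)=\partial F(x)^*g,\qquad x^+=x-\alpha v.$$
We claim that
$$E(x^+)\le qE(x),\qquad\|x^+-x\|\le c\big(\sqrt{E(x)}-\sqrt{E(x^+)}\big).\tag{11}$$

The UC and PL conditions bound $\|v\|$ from below, while the BJ condition and (3) bound it from above:
$$2\lambda E(x)\le\|v\|^2\le2LE(x).$$
In particular (11) is trivial if $E(x)=0$, so assume $E(x)>0$. From
$$1-\sqrt q\le1-q\le\lambda/L\le\sqrt{\lambda/L}$$
we get $c\ge\alpha\sqrt{2L}$. Thus $\alpha\|v\|\le c\sqrt{E(x)}$, and so $x^+\in\overline B(x_0,r)$.

Let $\Delta=F(x^+)-F(x)$ and $u=\|v\|/\sqrt{2\lambda}$. Apply (2) to $f$ and then to $F$, and use $\|g\|\le\sqrt{2L_fE(x_0)}$ from (3):
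$$\begin{aligned}E(x^+)-E(x)&\le\langle g,\Delta\rangle+\tfrac{L_f}2\|\Delta\|^2\\&\le-\alpha\|v\|^2+\tfrac{\alpha^2}2\big(L_F\|g\|+L_fK_F^2\big)\|v\|^2\\&\le-\alpha\big(1-\tfrac{L\alpha}2\big)\|v\|^2=-(1-q)u^2.\end{aligned}$$
Since $u^2\ge E(x)$, the first half of (11) follows. Consequently $\sqrt{E(x)}+\sqrt{E(x^+)}\le(1+\sqrt q)u$, and
$$\sqrt{E(x)}-\sqrt{E(x^+)}\ge\frac{(1-q)u^2}{(1+\sqrt q)u}=(1-\sqrt q)u=\frac{\alpha\|v\|}c.$$
This is the second half.

By (11) and the triangle inequality, $x^+\in S$. Hence (11) holds at every step of GD. Its first half gives the rate, and its second half telescopes to the bound on the path length. The iterates therefore converge to some $x_*\in\overline B(x_0,r)$, and $E(x_*)=0$ by continuity.

A nearest zero $\hat x_*$ then also lies in this ball. Since $F(\hat x_*)$ minimizes $f$, the gradient of $f$ vanishes there, and (2) gives
$$E(x_0)\le\tfrac{L_f}2\|F(x_0)-F(\hat x_*)\|^2\le\tfrac{L_f}2K_F^2\|x_0-\hat x_*\|^2.$$
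Substituting this into $r=c\sqrt{E(x_0)}$ proves the last claim. ∎

## Appendix B. Multilayer Perceptron

### B.1 Sampling the Parameters and the Dataset

*Proof of Lemma 4.1.* The $2J$ matrices and column vectors
$$A_{0,1},\dots,A_{0,J-1},\quad\sqrt m\,A_{0,J},\quad b_{0,1},\dots,b_{0,J}$$
have independent standard normal entries, and all their side lengths are $\lesssim m$. By (4) with $t=\sqrt{2\kappa m}$, the bounds (6) fail with probability at most $2Je^{-\kappa m}$.

Let $a=\min(c_\nu,1)/4$. Lipschitz concentration, applied to the norm, gives $\mathbb P(\|x_1\|\ge\mathbb E\|x_1\|+t)\le e^{-c_\nu t^2}$. Since $a<c_\nu$, the expectation $\mathbb E\,e^{a\|x_1\|^2}$ is finite. Since $a<1/2$, so is $\mathbb E\,e^{a\|b_{0,J}\|^2}$. Bound both by $e^\Lambda$, where $\Lambda\ge0$ depends only on $\nu$ and $l$. If $Z$ is the left-hand side of (7), independence and Markov's inequality give
$$\mathbb P\big(aZ>(2\Lambda+\kappa)d\big)\le e^{\Lambda(d+1)-(2\Lambda+\kappa)d}\le e^{-\kappa d}.\qquad∎$$

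### B.2 Jacobian of the Network

*Proof of Lemma 4.2.* Write $w=\theta/\sqrt m=(W_j,\beta_j)_j$ and $h_j(w)=N_j(x,\sqrt m\,w)/\sqrt m$. The width disappears from the recursion:
$$h_1=W_1x+\beta_1,\qquad h_j=W_j\phi(h_{j-1})+\beta_j.$$
By the chain rule,
$$\partial_\theta N(x,\theta)=\partial h_J(\theta/\sqrt m).\tag{12}$$

Regard all quantities as functions of $w\in\overline B(w_0,1)$, where $w_0=\theta_0/\sqrt m$. The maps $W_j$ and $\beta_j$ are $1$-Lipschitz, because the operator norm is at most the Frobenius norm. Hence $\|W_j\|_\infty,\|\beta_j\|_\infty\lesssim1$ by (6).

Fix a unit vector in parameter space, and let a dot denote the derivative in that direction. Thus $\dot W_j$ and $\dot\beta_j$ are constants of norm at most $1$. Call a differentiable vector-valued function $u$ *tame* if
$$\|u\|_\infty,\ \|u\|_L,\ \|\dot u\|_\infty\lesssim s\qquad\text{and}\qquad\|\dot u\|_L\lesssim s^2.$$
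The constant function $x$ is tame. Using (1) and $s\ge1$, we check that both operations in the recursion preserve tameness.

*Affine layer.* The function $W_ju+\beta_j$ has supremum and Lipschitz constant $\lesssim s$. Its derivative $\dot W_ju+W_j\dot u+\dot\beta_j$ has supremum $\lesssim s$ and Lipschitz constant at most
$$\|u\|_L+\|\dot u\|_\infty+\|W_j\|_\infty\|\dot u\|_L\lesssim s^2.$$

*Activation.* We have $\|\phi(u)\|_\infty\le\|u\|_\infty$ and $\|\phi(u)\|_L\le\|\phi'\|_\infty\|u\|_L$. The derivative of $\phi(u)$ is $D\dot u$, where $D=\operatorname{diag}(\phi'(u))$. The norm of a diagonal matrix is its largest absolute entry, so
$$\|D\|_\infty\le\|\phi'\|_\infty,\qquad\|D\|_L\le\|\phi'\|_L\|u\|_L\lesssim s.$$
Therefore $\|D\dot u\|_\infty\lesssim s$ and $\|D\dot u\|_L\lesssim s^2$.

Each $h_j$ is obtained from $x$ by at most $2J-1$ such operations, so it is tame, with constants independent of the chosen direction. Taking the supremum over directions gives $\|\partial h_J\|_\infty\lesssim s$ and $\|\partial h_J\|_L\lesssim s^2$. By (12), these are the two Jacobian bounds of the lemma. Finally, (6) gives
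$$\|N(x,\theta_0)-b_{0,J}\|\le\|A_{0,J}\|\,\|h_{J-1}(w_0)\|\lesssim s.\qquad∎$$
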